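# The Price of Radio Silence: Sharp Communication Limits for Decentralized Emission Management and Gittins Index Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of emission control, one of $P$ independent platforms radiates in each slot, the others are frozen, and nonnegative rewards are discounted by $\beta$. The optimal Gittins index rule may require a broadcast in every slot, and broadcasts can themselves be intercepted. We determine how much communication is needed. Without delay, $K$ broadcasts per platform over the whole mission suffice to lose at most a fraction $\pi^2/(K+1)^2$ of the centralized optimum, for every $P$, every $\beta$ and all platform dynamics. As $K\to\infty$, the worst-case loss over all systems is $(\pi^2/24+o(1))/K^2$. The lower bound covers every protocol whose schedule is determined by the broadcasts, even with arbitrarily long messages and signalling by silence. The same constant governs the classical bandit with a limited number of switches. If each broadcast reaches all platforms after an independent random delay of mean at most $d$, we determine the worst-case loss up to absolute constants, provided the effective horizon $H$ is large and $KP\le H/32$.

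## I. INTRODUCTION

Emission control (EMCON) decides which sensor platforms may radiate, so as to collect good data at a low probability of intercept. Krishnamurthy [1] formulated networked EMCON as a partially observed on-going multi-armed bandit. He gave a decentralized implementation of the Gittins index rule with one broadcast per handover. His paper closes with two assumptions left for future work: messages suffer no random delay, and sending them adds no risk.

Both assumptions matter. If two platforms have slowly decreasing, interleaved rewards, the index rule hands over in every slot. The radios are then as busy as the radars, and any delay stalls the schedule.

This paper answers the following question: *How much of the centralized optimum can a network retain if its platforms seldom speak, and are heard late?* The main ideas are as follows.

1) Sections IV and V show that, without delay, the index can be replaced by $K+1$ priority levels at a relative loss of at most $\pi^2/(K+1)^2$. The classical bound for approximate index rules [5] is linear in the index error. We use the representation of the optimal value due to Whittle [3] and Weber [4] to reduce scheduling to a single selection from quantized reports. A similar link between search and auctions appears in [8]. Inverse-square losses are known for static priority service [6] and for auctions with few bids [7], and limited priority levels in queues are studied numerically in [9]. Our bound is dynamic, relative to the optimum, and uniform in the number of platforms and their distributions.

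2) Section VI-A shows that the asymptotic constant $\pi^2/24$, which we attain with staggered quantizers, cannot be improved in the worst case by any protocol, however interactive.

3) The same constant describes the classical discounted bandit with a budget on switches. Switching costs destroy the optimality of index rules [11]. Approximation algorithms for finite-horizon Bayesian versions [12] compare a policy with the best *constrained* policy. Here we find the cost of the constraint itself.

4) Sections V-B and VI treat independent random delays that are common to all receivers. Indexability under response delays was studied in [14]. Our use of growing bursts and pauses, followed by continuous play, follows Guha, Munagala and Pál [13]. They obtained a constant-factor approximation to the delayed optimum of a Bayesian bandit with horizon $T$ and delay $o(T/\log T)$. We compare with the undelayed optimum, for general platforms and under a broadcast budget. For long horizons and budgets below a fixed fraction of the horizon, our upper and lower bounds match up to constants.

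## II. EMCON WITH COSTLY AND DELAYED BROADCASTS

The main symbols are:

- $P$, the number of platforms;
- $\beta\in(0,1)$, the discount factor, and $H=1/\ln(1/\beta)$, the effective horizon;
- $K$, the broadcast budget per platform;
- $d$, an integer bound on the mean delay, and $\eta=d/H$.

### A. Sensor Platforms

As in [1], each platform has a hidden finite-state Markov chain, its emission level impact (ELI). When the platform radiates, the chain makes a transition and produces an observation from a finite alphabet. Otherwise it is frozen. The platforms are independent, and each sees only its own observations.

Let $x^p_k$ be the information state of platform $p$ after $k$ emissions. This is a Markov chain with a known initial value. The next emission, denoted $(p,k)$, has expected reward $R_p(x^p_k)\ge0$. On-going costs of passive platforms can be absorbed into such rewards [1, Sec. III], [2]. All relative losses below refer to these nonnegative rewards. Our upper bounds hold for arbitrary countable-state chains with bounded nonnegative rewards.

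Exactly one platform radiates in each slot $t=0,1,\dots$. Let $t(p,k)$ be the slot of emission $(p,k)$, or $\infty$ if it never occurs. The value of the schedule is
$$V=\mathbf E\sum_{p,k}\beta^{t(p,k)}R_p(x^p_k).$$
Let $V^*>0$ be the largest value attainable by a manager who sees all observations immediately.

### B. Network and Protocols

The platforms share a clock and a random seed. At the end of any slot, a platform may broadcast a message of any length. Whether and what it broadcasts may depend on the seed, its own observations and the broadcasts delivered so far.

A message sent at the end of slot $t$ with delay $j$ reaches all platforms, including the sender, at the start of slot $t+1+j$. Delays are i.i.d. nonnegative integers, independent of everything else. Unequal link delays bounded by $d$ can be reduced to the constant delay $d$ by time stamps.

To exclude collisions, the platform that radiates in slot $t$ must be determined by the seed and the broadcasts delivered so far, together with their delivery times. Handovers prescribed by the clock are free, and silence can convey information.

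### C. Worst-Case Loss

We measure the exposure caused by communication by the expected total number of broadcasts. Define
$$\mathcal L(P,\beta,d,K)=\sup\,\inf\,\bigl(1-V/V^*\bigr).$$
The supremum is over all systems of $P$ platforms and all delay laws with mean at most $d$. The infimum is over protocols that make at most $KP$ broadcasts in expectation.

## III. BANDIT FORMULATION AND MAIN RESULTS

The Gittins index of platform $p$ is
$$\gamma_p(x)=\sup_{\tau\ge1}\frac{\mathbf E_x\sum_{k<\tau}\beta^kR_p(x^p_k)}{\mathbf E_x\sum_{k<\tau}\beta^k},$$
where $\tau$ ranges over stopping times. The *prevailing index* is $\lambda^p_k=\min_{j\le k}\gamma_p(x^p_j)$. Merging these $P$ sequences, by always taking the largest next term, gives $\lambda^*_0\ge\lambda^*_1\ge\cdots$.

We use two standard facts [2], [4]. First,
$$V^*=\mathbf E\sum_t\beta^t\lambda^*_t.\tag{1}$$
Second, the supremum defining $\gamma_p(x)$ is attained by $\tau=\min\{k\ge1:\gamma_p(x^p_k)\le\gamma_p(x)\}$.

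Divide the emissions of $p$ into *blocks*, starting a new block whenever $\gamma_p(x_k^p)=\lambda_k^p$. Let $w_k\in[0,1]$ be weights that are constant on each block. Suppose they are determined by the seed, the other platforms' trajectories, and the history of $p$ at the start of the block. Applying the second fact to each block gives
$$\mathbf E\sum_kw_k\beta^kR_p(x^p_k)=\mathbf E\sum_kw_k\beta^k\lambda^p_k.\tag{2}$$

The main results are the following.

**THEOREM 1** *Suppose there is no delay.*

1) *For every system and every integer $K\ge1$, there is a protocol with $V\ge(1-\epsilon_K)V^*$ in which each platform broadcasts at most $K$ times. Each message is an integer in $\{1,\dots,K\}$. The number $\epsilon_K$ depends only on $K$, and*
$$\epsilon_K\le\frac{\pi^2}{(K+1)^2},\qquad \epsilon_K=\frac{\pi^2+o(1)}{24K^2}\quad(K\to\infty).\tag{3}$$

2) *The asymptotic constant is optimal:*
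$$\lim_{K\to\infty}K^2\sup_{P,\beta}\mathcal L(P,\beta,0,K)=\frac{\pi^2}{24}.$$

**COROLLARY 1** *Restrict a centralized manager to $KP$ switches between platforms, either surely or in expectation. Its worst-case relative loss, over all $P$, $\beta$ and systems, is $(\pi^2/24+o(1))/K^2$.*

**THEOREM 2** *Put*
$$\Gamma=\sqrt{\eta\,\ln\bigl(1+\min\{d,\eta P^2\}\bigr)}.$$
*There are absolute constants $c,C,H_0>0$ such that, for $P\ge2$, $H\ge H_0$ and $0<KP\le H/32$,*
$$c\min\{1,K^{-2}+\Gamma\}\le\mathcal L(P,\beta,d,K)\le C\min\{1,K^{-2}+\Gamma\}.$$
*The upper bound holds for all parameter values. The bound $\mathcal L\ge c\min\{1,\Gamma\}$ needs no restriction on $K$. The lower bounds hold even if the ELI never decreases and the reward is a nonincreasing function of the ELI.*

**REMARKS**

1) *Scalability:* Without delay, 31 five-bit broadcasts per platform retain more than 99% of $V^*$ in every system, however long the mission.

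2) *Delay:* The two losses add, up to constants. When $\eta P^2\le1$, the loss from delay has order $\eta P$. In larger networks it is $O(\sqrt{\eta\ln P})$, so delays of size $o(H/\ln P)$ are asymptotically harmless.

## IV. QUANTIZATION OF THE GITTINS INDEX

### A. Selection From Quantized Reports

The sharp construction below uses companding and dither, which are standard tools of quantization [10].

**LEMMA 1** *Let $Z_1,\dots,Z_P$ be independent, bounded and nonnegative. There are random nonincreasing maps $Q_p:[0,\infty)\to\{0,\dots,K\}$ and offsets $U_p\in[0,1)$, independent of the $Z_p$, with the following property. If $W$ minimizes $Q_p(Z_p)-U_p$, with ties going to the smallest $p$, then*
$$\mathbf EZ_W\ge(1-\epsilon_K)\,\mathbf E\max_pZ_p,$$
*where $\epsilon_K$ satisfies* (3).

**PROOF** *Step 1: A common scale.* Take independent uniform variables $\omega_p$ on $[0,1]$, and order the pairs $(Z_p,\omega_p)$ lexicographically. Let $F$ be the distribution function of the largest pair, and put $T_p=-\ln F(Z_p,\omega_p)\in[0,\infty]$.

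The largest pair has no atoms, so its $F$-value is uniform. Hence the $T_p$ are independent and
$$\prod_p\mathbf P(T_p>a)=e^{-a}.\tag{4}$$
In particular, each function $-\ln\mathbf P(T_p>a)$ is Lipschitz. It suffices to arrange that, for every $a$,
$$\mathbf P\Bigl(\min_pT_p<a\le T_W\Bigr)\le\epsilon_K(1-e^{-a}).\tag{5}$$
Indeed, take $a=-\ln\mathbf P(\max_p Z_p\le y)$. Then $T_W<a$ implies $Z_W>y$. So (5) gives $\mathbf P(Z_W>y)\ge(1-\epsilon_K)\mathbf P(\max_p Z_p>y)$, and we integrate over $y$.

*Step 2: A common grid.* Define angles $A_p\in[0,\pi/2]$ by $\cos^2A_p=e^{-T_p}$. Put $\Delta=\pi/(2K+2)$, $Q_p=\min\{K,\lfloor A_p/\Delta\rfloor\}$ and $U_p=0$.

Let $\cos^2\alpha=e^{-a}$, and let $\alpha_0<\alpha\le\alpha_1$ be the neighbouring grid points. The event in (5) requires the smallest angle to lie in $[\alpha_0,\alpha)$ and the second smallest to be at most $\alpha_1$. Condition on the smallest angle and on its platform. By (4), the event has probability at most
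$$(\cos^2\alpha_0-\cos^2\alpha)\Bigl(1-\frac{\cos^2\alpha_1}{\cos^2\alpha_0}\Bigr).$$
For $u\in[\alpha_0,\pi/2]$ we have $\cos^2\alpha_0-\cos^2u\le2\sin(u-\alpha_0)\sin u\cos\alpha_0$. Also, $\sin(u-\alpha_0)/\sin u$ is nondecreasing in $u$. The probability is therefore at most
$$4\sin\Delta\,\sin\alpha\,\sin(\alpha-\alpha_0)\sin\alpha_1\le4\sin^2\Delta\,\sin^2\alpha.$$
Since $\sin^2\alpha=1-e^{-a}$, this proves (5) with the constant $\pi^2/(K+1)^2$.

*Step 3: Staggered grids.* Let $K$ be large. Put $\theta=K^{-1/2}$, and now define $\Delta$ by
$$\pi/(2\Delta)=K-1-3\sqrt K\ln K.$$
Then $2\Delta\le\theta$. Let $\psi(0)=0$, and let $\psi'(u)=2\Delta\tan(\Delta u)$ until this reaches $\theta$. Thereafter let $\psi'=\theta$. With $\chi(u)=\psi'(u)/u$, we have
$$\psi'^2\le4\Delta^2(e^\psi-1),\qquad|(\ln\chi)'|\le\theta,\qquad\psi(K-1)\ge3\ln K.\tag{6}$$
On the first piece, $\psi=-2\ln\cos(\Delta u)$. The first relation is then an equality, and $0\le(\ln\chi)'\le\Delta\tan(\Delta u)\le\theta/2$. On the second piece, $\psi'$ is constant and $|(\ln\chi)'|=1/u\le4\Delta/\pi$. The second piece begins before $\pi/(2\Delta)$, which gives the last relation.

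Let the $U_p$ be independent and uniform on $[0,1)$. Put
$$X_p=\psi^{-1}(T_p),\qquad Q_p=\min\{K,\lfloor X_p+U_p\rfloor\}.$$
Unless the truncation at $K$ acts, $Q_p-U_p=X_p-\xi_p$, where $\xi_p$ is the fractional part of $X_p+U_p$. Given the $X_p$, the $\xi_p$ are independent and uniform. If the truncation acts, then $Q_p-U_p>K-1$.

Let $a=\psi(x)$ with $0<x\le K-1$. On the event in (5), there are $p\ne q$ with
$$X_p<x\le X_q,\qquad \xi_q-\xi_p\ge X_q-X_p,\qquad \min_jX_j>x-1.$$
Here $\mathbf P(\xi_q-\xi_p\ge r)=(1-r)^2/2$ for $0\le r\le1$. By (4), the hazard rates $h_p$ of the $X_p$ sum to $\psi'$. At $u>x-1$, the density of $X_p$ is at most $h_p(u)\mathbf P(X_p>x-1)$. Summing over $p$ and $q$ bounds the probability by
$$e^{-\psi((x-1)^+)}\int_0^1\frac{(1-r)^2}{2}\int_{(x-r)^+}^x\psi'(u)\psi'(u+r)\,du\,dr.\tag{7}$$

By (6), $\psi'(u)\psi'(u+r)\le e^\theta\chi(x)^2u(u+r)$ in this range. The inner integral of $u(u+r)$ equals $rx^2-r^3/6$ if $r\le x$, and $x^3/3+rx^2/2$ otherwise. In both cases it is at most $rx^2$. Since $\int_0^1r(1-r)^2dr/2=1/24$, expression (7) is at most
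$$e^{2\theta}e^{-\psi(x)}\frac{\psi'(x)^2}{24}\le e^{2\theta}\frac{\Delta^2}{6}(1-e^{-a}).$$

For $x>K-1$, use $\mathbf P(X_W<x)\ge\mathbf P(X_W<K-1)$ and $e^{-\psi(K-1)}\le K^{-3}$. Thus (5) holds for all $a$ with the constant
$$e^{2\theta}\Delta^2/6+K^{-3}=(\pi^2+o(1))/(24K^2).$$
Choose the better of the two constructions. ∎

### B. Reduction of Scheduling to Selection

Give emission $(p,k)$ the *level* $Q_p(\lambda^p_k)$ and the *key* $Q_p(\lambda_k^p)-U_p$. Smaller keys have priority, and ties go to the smaller platform number. Levels are nondecreasing in $k$ and constant on blocks.

For $q\ne p$, let $L_q(p,k)$ be the number of emissions of $q$ that have priority over $(p,k)$. Put $L(p,k)=\sum_{q\ne p}L_q(p,k)$, which may be infinite.

**LEMMA 2** *For every $b\in(0,1)$, the quantizers can be chosen so that*
$$\mathbf E\sum_{p,k}b^{k+L(p,k)}\lambda^p_k\ge(1-\epsilon_K)\,\mathbf E\sum_tb^t\lambda^*_t.$$

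**PROOF** Let the $G_p$ be independent of each other and of the trajectories, with $\mathbf P(G_p=k)=(1-b)b^k$. Apply Lemma 1 to $Z_p=\lambda^p_{G_p}$.

The event $\{W=p,\ G_p=k\}$ means that $G_p=k$ and $G_q\ge L_q(p,k)$ for all $q\ne p$. Given the trajectories and quantizers, it has probability $(1-b)b^{k+L(p,k)}$. So the left side of the inequality equals $\mathbf EZ_W/(1-b)$. The same calculation with the keys $-\lambda^p_k$ gives $\mathbf E\sum_t b^t\lambda_t^*=\mathbf E\max_p Z_p/(1-b)$. ∎

## V. DECENTRALIZED EMCON PROTOCOLS

### A. Networks Without Delay

**ALGORITHM 1** *Level-Triggered EMCON*

*Off-line:* Draw the quantizers of Lemma 2, for $b=\beta$, from the shared seed. The initial levels are then public.

*In each slot:*

1) The platform whose public key has highest priority radiates.
2) It updates its information state and its prevailing index.
3) If its level has changed, it broadcasts the new level.

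**PROOF OF THEOREM 1, PART 1** A level can change at most $K$ times. Emission $(p,k)$ occurs in slot $k+L(p,k)$. Apply (2) with $w_k=\beta^{L(p,k)}$, then Lemma 2, and then (1). ∎

**PROOF OF COROLLARY 1** Algorithm 1 switches only after a broadcast, so it switches at most $KP$ times. Conversely, any centralized policy can be run with one broadcast per switch. The outgoing platform sends all its new observations, so the active platform always knows the whole history. Theorem 1, part 2, then gives the lower bound. ∎

### B. Networks With Random Delay

Let $d\ge1$ and $h=4d$, and fix a growth rate $g\in(0,1]$. Define
$$y(k)=g(k+H/P),\qquad k_0=0,\qquad k_{j+1}=k_j+1+\lfloor y(k_j)\rfloor.$$
We call the $k_j$ checkpoints. Let $j^*$ be the first index with $y(k_{j^*})\ge h$. Let $r(k)$ be the least integer $r\ge1$ with $4^{1-r}\le y(k)$.

**ALGORITHM 2** *Delay-Tolerant EMCON*

Run Algorithm 1 with $b=\beta^{1+3g}$ and the following changes.

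1) Repeat each broadcast every $h$ slots until a copy is delivered. A platform's public level is the largest level delivered so far.
2) For $1\le j\le j^*$, a platform that completes $k_j$ emissions pauses for $r(k_j)h$ slots. Only platforms that are not pausing compete for a slot.
3) If all platforms are pausing, platform 1 makes an extra emission. It stores observations until its nominal count reaches them.

Rule 3 only brings nonnegative rewards forward, so we ignore the extra emissions.

For each message, sample the delays of all potential copies in advance. Let $J$ be the number of the first copy with delay at most $h$. Markov's inequality gives $\mathbf P(J>j)\le4^{-j}$. The message is delivered within $Jh$ slots, and at most $4/3$ copies are sent on average.

**LEMMA 3** *Each platform pauses for a total of at most $D$ slots, where $D=0$ if $gH/P\ge h$, and otherwise*
$$D=\frac hg\Bigl(5+2\ln^+\frac{h}{\max\{1,gH/P\}}\Bigr).$$
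*Suppose a platform changes level on completing $L\ge1$ emissions. Its emission count when this change becomes public is at most a function of $L$ and $J$ whose mean is at most $L+3y(L)$.*

**PROOF** If $gH/P\ge h$, then $j^*=0$. In general, each checkpoint increases $y$ by at least $g\max\{1,y\}$. Since $\ln(1+g)\ge g/2$,
$$j^*\le\frac1g\Bigl(3+2\ln^+\frac h{\max\{1,gH/P\}}\Bigr).$$
Since $y(k)\ge gk$, we also have $\sum_{k\ge1}(r(k)-1)\le\sum_{i\ge0}4^{-i}/g<2/g$. This proves the first claim.

If $L>k_{j^*}$, then $h\le y(L)$ and the count is at most $L+Jh$, which suffices.

Otherwise let $k$ be the first checkpoint at or above $L$. Then $k\le L+y(L)$ and $y(k)\le2y(L)$. The count stays at most $k$ for the next $r(k)h$ slots. In each later period of $h$ slots, this upper bound advances by at most one checkpoint. Each such advance multiplies $1+y$ by at most $1+g\le2$. So the count exceeds $k$ by at most $(1+y(k))\sum_{i=1}^{J-r(k)}2^{i-1}$. The mean of this quantity is at most
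$$(1+y(k))\sum_{i\ge1}4^{-(r(k)+i-1)}2^{i-1}=2\cdot4^{-r(k)}(1+y(k))\le y(k).$$
The last step uses $4^{-r(k)}\le\min\{1,y(k)\}/4$. ∎

**PROOF OF THEOREM 2, UPPER BOUND** The case $d=0$ follows from Theorem 1, so let $d\ge1$. Consider a slot before emission $(p,k)$. In that slot, either $p$ radiates, or $p$ is pausing, or some $q$ radiates whose public key has priority over $(p,k)$.

A platform with $L_q(p,k)=0$ never takes a slot of the third kind. Any other platform takes no more of them once the level change following its $L_q(p,k)$-th emission is public.

Put $a=1+3g$. Given the trajectories and the seed, Lemma 3 shows that the mean of $t(p,k)$ is at most
$$k+aL(p,k)+D+3gH.$$
Jensen's inequality, (2) and Lemma 2 give
$$V\ge e^{-D/H-3g}\,\mathbf E\sum_{p,k}\beta^{k+aL(p,k)}\lambda^p_k\ge e^{-D/H-3g}(1-\epsilon_K)\,\mathbf E\sum_t\beta^{at}\lambda^*_t.$$
For every $n$ we have $\sum_{t<n}\beta^{at}\ge a^{-1}\sum_{t<n}\beta^t$. Since $\lambda^*_t$ is nonnegative and nonincreasing, the last expectation is at least $V^*/a$. Hence
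$$1-V/V^*\le\epsilon_K+6g+D/H.\tag{8}$$

We may assume $\Gamma\le1/5$. Write $x=\min\{d,\eta P^2\}$.

- If $\eta P^2\le1$, take $g=4\eta P\le5\Gamma$. Then $D=0$.
- Otherwise $x\ge1$. Take $g=\Gamma$. Then $h/\max\{1,gH/P\}\le5x$, so $D/H=O(\eta\ln(1+x)/g)=O(\Gamma)$.

Finally, run the algorithm with $\lfloor3K/4\rfloor$ in place of $K$ to pay for repeated copies. If this number is zero, the claimed bound is trivial. ∎

## VI. LOWER BOUNDS

Notation is local to each subsection, and $c$ denotes a positive constant whose value may change. We repeatedly condition on the seed and on the observation sequences of all platforms other than $p$. The schedule then depends on the observations of $p$ only through its broadcasts. The slot prices in Sections VI-A and VI-C are Lagrangian relaxations in the sense of [15].

### A. The Constant $\pi^2/24$

We prove Theorem 1, part 2. Fix $\rho\in(0,1)$ and put $I=[\rho,1/\rho]$. Constants may depend on $\rho$. Asymptotic notation refers to $K\to\infty$ and is uniform in $P$ and in the protocol. Put
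$$\sigma=K^{-3/2},\qquad\delta=K^{-5/4},\qquad\ell=\lceil\ln K\rceil,\qquad f(s)=(e^s-1)^{-1/2}.$$
The function $f$ satisfies
$$\int_0^\infty f(s)\,ds=\pi,\qquad\int_0^\infty f(s)e^{-s}ds=\frac\pi2,\qquad-f'(s)e^{-s}=\frac{f(s)^3}2.\tag{9}$$
Let $s_i=i\sigma$, $f_i=f(s_i)$ and $n=\lceil2/(\rho\sigma)\rceil$.

*Step 1: The system.* Each platform performs $n$ tasks in order, and earns nothing afterwards. Task lengths, counted in emissions, are independent and uniform on $\{\ell^2+1,\dots,\ell^2+\ell\}$. Let $\bar N$ be their mean. The platform observes only whether its current task has ended.

The last emission of task $i$ pays $f_i$ times the length of the task. Other emissions pay zero. This is a finite hidden Markov model. We compute with these actual payments, which have the same expectation as the conditional rewards. Choose $\beta$ so that $H=P\bar N/\sigma$, and measure time in units of $H$ slots.

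*Step 2: Slot prices.* Let $\bar f=f_i$ on $(s_{i-1},s_i]$, and let $\bar f=0$ beyond $s_n$. Put
$$q(\tau)=\int_\tau^\infty\bar f(u)e^{-u}du,\qquad v=q(0)\le\pi/2.$$
The function $f_ie^{-\tau}-q(\tau)$ attains its maximum $m_i$ throughout $[s_{i-1},s_i]$. For $\tau\in[0,\infty]$, it falls short of $m_i$ by
$$D_i(\tau)=\int_{s_i}^\tau(f_i-\bar f(u))e^{-u}du.$$
This shortfall is nondecreasing as $\tau$ moves away from $s_i$. For $s_i\in I$ and $|\tau-s_i|\le K^{-1/2}$, (9) gives
$$D_i(\tau)\ge(1-o(1))\,\frac{f_i^3}4\bigl((|\tau-s_i|-\sigma)^+\bigr)^2.\tag{10}$$

Consider an emission of task $i$ made at time $\tau$, and suppose the task ends at time $\tau'$. Either time may be infinite. Give the emission the *penalty*
$$D_i(\tau)+f_i(e^{-\tau}-e^{-\tau'})\ge0.\tag{11}$$
Its share $f_ie^{-\tau'}$ of the discounted payment equals $m_i+q(\tau)$ minus this penalty.

Let $C_p$ be the total penalty of platform $p$, multiplied by $\sigma/\bar N$. We sum over all emissions, using
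$$\sum_tq(t/H)\le H\int_0^\infty q+v,\qquad\sigma\sum_i m_i+\int_0^\infty q=v.$$
Every policy, centralized or not, therefore satisfies
$$\frac VH\le v+\frac vH-\frac1P\sum_p\mathbf EC_p.\tag{12}$$
A central manager can perform all first tasks, then all second tasks, and so on. By the law of large numbers and (12), $V^*/H\to v$ as $P\to\infty$ with $K$ fixed.

*Step 3: Silent stretches.* Fix $p$ and condition as described above. Charge a broadcast of $p$ to the latest task whose first emission has taken place.

Divide the tasks with $s_i\in I$ into consecutive *stretches*. A stretch ends with the first task to which a broadcast is charged, or on reaching $\lceil1/(\rho^2K\sigma)\rceil$ tasks, or at the end of $I$. If $p$ makes $B_p$ broadcasts, there are at most $B_p+\rho K+1$ stretches.

Call all tasks of a stretch except the last one *regular*. The size of a stretch is $z=\sum\sigma f_j$, summed over its tasks. Note that $z=O(1/K)$.

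Whether task $i$ starts a stretch is determined by the lengths of the earlier tasks. Condition on these lengths, and suppose it does. Let $\tau_1<\tau_2<\cdots$ be the emission times of $p$ from the start of task $i$, if $p$ makes no further broadcast once that task has begun. Some of them may be infinite. These times are now deterministic, and all emissions of regular tasks follow them.

*Step 4: The penalty of a stretch.* We claim that the scaled penalty of this stretch has conditional mean at least
$$\mathbf E[z^3]/48-o(K^{-3}).\tag{13}$$

If $\tau_1$ is finite, let $g_k$ be the length of $[\tau_k,\tau_{k+1}]\cap[\tau_1,\tau_1+\delta]$. Then $\sum_k g_k=\delta$.

A given emission $k$ ends a task with probability at most $1/\ell$. Indeed, that task must start in a specified window of $\ell$ consecutive counts. At most one task starts there, and its length must then take one specified value. By Markov's inequality, outside an event of probability at most $2/\ell$,
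$$\sum_{k\text{ not a task end}}g_k\ge\delta/2.\tag{14}$$
The exceptional event affects (13) by only $O(K^{-3}/\ell)$. A stretch with no regular task has $z^3=O(\sigma^3)=o(K^{-3})$. Three cases remain.

a) Some emission of a regular task $j$ occurs more than $K^{-1/2}$ away from $s_j$, or never occurs. By (10), the scaled penalty is at least $c\sigma/(K\bar N)\gg K^{-3}$.

b) Case a) fails, but some regular emission occurs after $\tau_1+\delta$. Each emission $k$ counted in (14) then has penalty at least $cg_k$, by the second term of (11). The scaled penalty is at least $c\sigma\delta/\bar N\gg K^{-3}$.

c) Case a) fails, and all regular emissions occur within $\delta$ of $\tau_1$. Let there be $m$ regular tasks. Each has $(1+o(1))\bar N$ emissions and satisfies $f_j=(1+o(1))f_i$. By (10), the scaled penalty is at least
$$(1-o(1))\frac{f_i^3}4\sum_{j\text{ regular}}\sigma\bigl((|\tau_1-s_j|-\delta-\sigma)^+\bigr)^2\ge\frac{f_i^3}{4}\cdot\frac{(m\sigma)^3}{12}-o(K^{-3}).$$
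Here we used $m\sigma=O(1/K)$ and $\delta+\sigma=o(1/K)$. We also used that an interval of length $y$ has second moment at least $y^3/12$ about any point. Since $z=f_im\sigma+o(1/K)$, the bound equals $z^3/48-o(K^{-3})$.

This proves (13).

*Step 5: Summation.* Put $z_0=\pi/K$. Convexity gives $z^3/48\ge z_0^2z/16-z_0^3/24$. The sizes of a platform's stretches add up to $\int_If+o(1)$. Since $\sum_p\mathbf EB_p\le KP$,
$$\frac1P\sum_p\mathbf EC_p\ge\frac1{K^2}\Bigl(\frac{\pi^2}{16}\int_If-\frac{\pi^3}{24}(1+\rho)-o(1)\Bigr).$$
Insert this in (12). Let $P\to\infty$, then $K\to\infty$, and then $\rho\to0$. The bracket tends to $\pi^3/48$. Dividing by $v\le\pi/2$ gives the lower limit $\pi^2/24$. Part 1 of the theorem gives the matching upper limit. ∎

### B. Broadcast Budget for Every Network Size

We show that $\mathcal L\ge c\min\{1,K^{-2}\}$ under the hypotheses of Theorem 2, even with no delay. Put
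$$m=\min\{P-1,\lfloor H/16\rfloor\},\qquad n=1+\lceil4KP/m\rceil,\qquad\ell=\lfloor H/(4mn)\rfloor.$$
Then $mn\le H/4$, so $\ell\ge1$ and $H/8\le mn\ell\le H/4$. Also $n=O(1+K)$.

Each of $m$ platforms passes through $n$ stages. Stage $k$ pays $1-(2k-1)/(4n)$ per emission. It lasts $\ell$ or $2\ell$ emissions according to a fair coin, which the platform sees after $\ell$ emissions of that stage. One more platform, the *clock*, has $n$ stages of exactly $2m\ell$ emissions. Its stage $k$ pays $1-2k/(4n)$. All other emissions pay zero.

At most $H$ emissions have a positive reward, and the central manager performs them in decreasing order of reward.

For $k<n$, let $t_k$ be the slot in which the clock completes half of stage $k$. Let $N_{p,k}$ be the number of emissions of $p$ before $t_k$, and let $L_{p,k}$ be the total length of its first $k$ stages. Call the pair $(p,k)$

- *misplaced* if $t_k=\infty$ or $|N_{p,k}-L_{p,k}|\ge\ell/2$;
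- *announced* if $p$ broadcasts before $t_k$ while its latest seen coin is coin $k$.

Consider two outcomes that differ only in coin $k$ of platform $p$. Suppose $(p,k)$ is neither misplaced nor announced in either outcome. Then, before $t_k$, platform $p$ does not see coin $k+1$, and it makes no broadcast after seeing coin $k$. By induction on slots, the two runs have the same $t_k$ and the same $N_{p,k}$. But their values of $L_{p,k}$ differ by $\ell$, a contradiction.

Thus each pair is misplaced or announced with probability at least $1/2$. A broadcast announces at most one pair, and $KP\le m(n-1)/4$. So at least $m(n-1)/4$ pairs are misplaced on average.

Delete the zero-reward emissions from the schedule, and append the positive ones that never occur. This does not lower the value, and it leaves a list of length at most $H$.

If all $t_k$ are finite, each misplaced pair $(p,k)$ creates at least $m\ell^2/2$ inversions between emissions of $p$ and stage $k$ of the clock. Sorting by adjacent interchanges gains at least $e^{-1}(1-\beta)/(4n)$ per inversion. So the loss is at least $cm\ell^2/(Hn)$ per misplaced pair.

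If some $t_k$ is infinite, appending already gains $m\ell/(2e)$. The same bound follows, because there are fewer than $mn$ pairs and $m\ell\le H$.

Hence $V^*-V\ge cm^2\ell^2/H\ge cH/n^2$, while $V^*\le H$. ∎

### C. Delay

We show that $\mathcal L\ge c\min\{1,\Gamma\}$ for every budget. Let the delay be the constant $d\ge1$.

*Step 1: The system.* Choose integers $m\ge8$ and $J\ge1$, and put $M=2^Jm$. We require
$$2^J\le d+1,\qquad MJ\le H/34.\tag{15}$$
Put
$$u=\min\{MJ/H,\ d/M\},\qquad s=\frac m{8M},\qquad\sigma=\frac{mJu}{2048}.$$
Define $S(i)=\min\{1,m/i\}$ for $0\le i<M$, and $S(i)=s$ for $i\ge M$. Let $F(k)=\sum_{i<k}S(i)$. For $0\le j\le J$,
$$m(j+2)/2\le F(2^jm)\le m(j+1).$$
Hence $M'=M+\lceil F(M)/s\rceil\le17MJ\le H/2$. In particular, $\beta^i\ge1/2$ for $i\le M'$.

Platform 1 always pays $1/4$. Each other platform is secretly *undetected* with probability $s$, and is otherwise *compromised*. An undetected platform pays $r$ for its first $M'$ emissions and zero afterwards. A compromised platform pays zero and eventually observes an alarm. The alarm time is distributed so that the overall probability of no alarm in the first $i$ emissions is $S(i)$. Alarms are the only observations.

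For $k\le M'$ and $r\in[1/4,1]$, define
$$\Phi(k)=\sum_{i<k}\beta^i\bigl(sr-S(i)/4\bigr).$$
Since $S(i)\ge8s$ for $i<M$, we have $\Phi(k)\le-F(k)/16$ for $k\le M$. From $M$ to $M'$, the function $\Phi$ is nondecreasing. Also $\Phi(M')<0$ at $r=1/4$, and $\Phi(M')\ge F(M)/8\ge\sigma$ at $r=1$. Choose $r$ so that $\Phi(M')=\sigma$.

*Step 2: The central manager.* Use platforms $2,\dots,P$ in turn, each until an alarm or until it has made $M'$ emissions. Then use platform 1 forever. Each trial gains $\sigma$ over the rate $1/4$, discounted to the start of the trial. Its mean duration is at most $2F(M)+1\le5mJ$. Independence and Jensen's inequality give
$$V^*-\frac1{4(1-\beta)}\ge\sigma\sum_{j=0}^{P-2}\beta^{5mJj}\ge cu\min\{PmJ,H\}.\tag{16}$$

*Step 3: Protocols.* We show that no platform $p\ge2$ gains anything over the rate $1/4$. It follows that $V\le1/(4(1-\beta))$.

Condition as before, and let $t_0<t_1<\cdots$ be the slots of $p$ when it sees no alarm. Let $k_i$ be the number of $j$ with $t_j\le t_i-d-1$. Emission $i$ occurs at $t_i$ whenever the first $k_i$ emissions raise no alarm. So the expected gain is at most
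$$\sum_{i<M'}\beta^{t_i}\bigl(sr-S(k_i)/4\bigr).$$

Put $v_i=t_i-i$ for $i<M'$, and $v_{M'}=\infty$. The $v_i$ are nondecreasing. Summation by parts rewrites the bound as
$$\sum_{k=1}^{M'}(\beta^{v_{k-1}}-\beta^{v_k})\Phi(k)-\frac14\sum_{i<M'}\beta^{t_i}\bigl(S(k_i)-S(i)\bigr).$$
If $v_M=\infty$, this is nonpositive. Otherwise use $\beta^{v_{k-1}}-\beta^{v_k}\ge\beta^{v_M}(v_k-v_{k-1})/H$ for $k\le M$. The gain is then at most $\beta^{v_M}(\sigma-E/16)$, where
$$E=\frac1H\sum_{k=1}^M(v_k-v_{k-1})F(k)+\sum_{i<M}\bigl(S(k_i)-S(i)\bigr).\tag{17}$$
The first sum is the cost of waiting. The second is the cost of radiating on stale information.

Fix $j<J$ and put $\ell=2^jm$. If $v_{2\ell}-v_\ell\ge M/8$, the terms $\ell<k\le2\ell$ of the first sum contribute at least $mu(j+1)/(16J)$.

Otherwise, emissions $\ell,\dots,2\ell-1$ lie within $5M/8$ consecutive slots. Cover these slots by $N\le5M/(8(d+1))+1$ disjoint windows of $d+1$ slots. By (15), $N\le3\ell/4$ and $N\le2/u$. By convexity, the number of pairs of these emissions that share a window is at least
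$$\ell(\ell/N-1)/2\ge\ell^2/(8N).$$
If emission $i$ shares its window with $e$ earlier ones from this range, then $k_i\le i-e$. Hence $S(k_i)-S(i)\ge me/(4\ell^2)$. These terms of the second sum contribute at least $m/(32N)\ge mu/64$.

Summing over $j$ gives $E\ge mJu/128=16\sigma$, so the gain is nonpositive. By (16) and $V^*\le H+1$,
$$\mathcal L\ge c\min\{MJ/H,\ d/M\}\,\min\{1,\ PmJ/H\}.\tag{18}$$

*Step 4: Choice of parameters.* Put $n=\min\{P,\sqrt H\}$ and $x=\eta n^2=\min\{d,\eta P^2\}$. Then $\Gamma^2=\eta\ln(1+x)$.

The loss $\mathcal L$ is nondecreasing in $d$. Also, $\Gamma\le1$ at $d=1$, and $\Gamma$ at most doubles when $d$ increases by one. We may therefore assume $\Gamma\le1$. Let $x_0$ be a large absolute constant.

If $x\le x_0$, take $J=1$ and $m=\lfloor H/(68n)\rfloor$. Then $m\ge8$ for $H\ge H_0$, and (15) holds. By (18),
$$\mathcal L\ge c\min\{1/n,\eta n\}\ge c\eta n\ge c\Gamma.$$

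If $x>x_0$, take
$$J=\Bigl\lfloor\tfrac14\log_2x\Bigr\rfloor,\qquad m=\Bigl\lfloor\frac{H\sqrt{\eta/J}}{34\cdot2^J}\Bigr\rfloor.$$
Since $H\sqrt\eta=(H/n)\sqrt x$, we have $m\ge H/n\ge8$ when $x_0$ is large. Also $2^J\le x\le d$ and $MJ\le H\sqrt{\eta J}/34\le H/34$. So (15) holds, and (18) gives $\mathcal L\ge c\sqrt{\eta J}\ge c\Gamma$.

In the systems of Sections VI-B and VI-C, the hidden states can be ordered so that the state never decreases and the reward is nonincreasing in the state. Taking the larger of the two lower bounds completes the proof of Theorem 2. ∎

## VII. CONCLUSION

Near-optimal decentralized EMCON needs little communication. Without delay, a relative loss $\epsilon$ requires asymptotically $\pi/\sqrt{24\epsilon}$ broadcasts per platform in the worst case, and this number suffices for every system. Common random delays add a loss of order $\Gamma$, which no amount of communication removes in the worst case. This answers the closing question of [1] when the risk of communication is measured by the number of broadcasts.

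The protocols assume that the Gittins indices and the laws used by the quantizers are available off-line. We make no claim about the cost of computing them. The sharp constant is a worst case over all network sizes and all dynamics. Its value for a fixed $P$ or for monotone ELI, and the sharp constant in the delay term, are not determined here.
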